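# Minimal Perceptrons for Memorizing Complex Patterns with Faulty Hidden Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural memory should survive the failure of some of its neurons. We determine how many hidden nodes this requires in a three-layer network that memorizes a binary pattern on all $2^N$ inputs. The hidden nodes are logistic, the weights are arbitrary real numbers, and only hidden nodes may fail.

Consider a pattern obtained from a regular template, such as a constant or a parity, by reversing each output independently with a fixed probability $d\in(0,1/2]$. Fix $\rho<1/2$ and let $1\le r\le 2^{\rho N}$. With probability tending to one, the smallest network that retrieves the whole pattern whenever at most $r$ hidden nodes take arbitrary activities has
$$
(1+o(1))\,\frac{2^N h(d)}{N\,(N-2\log_2 r)}
$$
hidden nodes, where $h$ is the binary entropy. Suppose instead that each node is independently stuck at a random binary value with an exponentially small probability $\eta\ge 2^{-N}$. Then the minimal network stores $(1+o(1))\log_2(1/\eta)$ bits per weight. Finally, every pattern can be stored with $O_\rho(2^N/N^2)$ nodes so as to tolerate $2^{\rho N}$ faults, and this fails for $\rho>1/2$.

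## 1. Introduction

A feedforward network memorizes a pattern by compressing it into its weights. Protection against damage calls for redundancy, so one expects the smallest network for a pattern to be fragile. This paper quantifies that conflict for networks with one hidden layer and patterns on all $M=2^N$ binary inputs.

Pastor, Song, Hoang and Jo [1] asked how the minimal number $H$ of hidden nodes depends on the complexity of the pattern. They viewed a complex pattern as a regular template with impurities, and let each additional hyperplane isolate about $N$ impurities. This gave heuristic estimates of order $M/N$, which agreed with their simulations at $N=8$. They closed by asking how additional nodes affect the robustness of storage.

Without faults, the order of the minimal size is now known. Counting shows that almost all patterns need $\Omega(M/N^2)$ threshold nodes [2]. Improving on Aaronson et al. [3], Johnston [4] proved that every subset of the cube is exactly covered by $O(M/N^2)$ hyperplanes, which gives a network of that size. Recent bounds for sigmoidal networks computing explicit functions are given in [5].

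The classical remedy for faults is replication, introduced by von Neumann [6] and studied for hidden nodes by Phatak and Koren [7]. Replicating the network obtained from [4] tolerates $r$ faults with $O(rM/N^2)$ nodes. An expansion in parities gives $O(NM)$ nodes for all $r\le\sqrt M$ (Lemma 2 below), which is a factor $N^3$ above the counting bound.

We show that neither loss is necessary. For every fixed $\rho<1/2$, tolerating $M^\rho$ faults leaves the worst-case size at order $M/N^2$. For templates with a fixed fraction of independent impurities, we find the leading constant as well: in this range of $r$, each weight of a minimal network stores $(1+o(1))\log_2(M/r^2)$ bits. In particular, such patterns need asymptotically no more nodes for $2^{o(N)}$ faults than for one.

Several ingredients come from earlier work. We isolate impurities between pairs of hyperplanes as in [1], cover the cube by Hamming balls much as in [3], and use a theorem of [4]. The lower bound combines a packing bound [8] with Maurey's sampling argument [9]. The main construction draws on soft covering [10], on successive encoding in sparse regression codes [11], and on stochastic localization [12]. The coding results use independent random codewords, whereas our codewords must be hyperplanes in the cube. Most of the work goes into overcoming this restriction.

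Section 2 describes the network and its faults. Section 3 defines the patterns and states the results. Section 4 treats regular patterns, proves the lower bounds, and constructs networks for arbitrary patterns. Section 5 constructs asymptotically minimal networks for complex patterns, and Section 6 concludes.

## 2. Neural network

A *pattern* is a function $z:\{0,1\}^N\to\{-1,+1\}$. A network with $H$ hidden nodes has activities and output field
$$
y_j(x)=\sigma\Big(\sum_{i=1}^N w_{ji}x_i-w_{j0}\Big),\qquad F(x)=\sum_{j=1}^H v_jy_j(x)-v_0 ,
$$
where $\sigma(a)=1/(1+e^{-a})$. It *stores* $z$ if $zF>0$ at every input. Rescaling $F$ then brings the output $\sigma(F)$ arbitrarily close to the desired binary value.

We consider two kinds of faults.

* $H_r(z)$ is the least size of a network that still stores $z$ whenever at most $r$ activities are replaced by arbitrary values in $[0,1]$.
* $H^{\eta}(z)$ is the least size of a network that stores all of $z$ with probability at least $2/3$ when each hidden node fails independently with probability $\eta$. A failed node is stuck at $0$ or at $1$, according to an independent fair coin.

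Throughout, $\log$ has base two, $h(d)=-d\log d-(1-d)\log(1-d)$, and $b_+=\max(b,0)$. For a function $f$ on a finite set, $\langle f\rangle$ is its average and $\|f\|^2$ is the sum of its squared values. Limits refer to $N\to\infty$, and "with high probability" means with probability tending to one.

A *step node* has activity $\mathbf 1[w\cdot x>w_0]$. On the cube it is a uniform limit of logistic nodes, so we may use step nodes in constructions. Tolerance to faults amounts to a margin that is large compared with the output weights.

**Lemma 1.** *Let $r\ge1$ be an integer.*

*(a) If a network of $H$ step nodes with $|v_j|\le1$ for $j\ge1$ has $zF>r$ everywhere, then $H_r(z)\le H$.*

*(b) If $z$ is not constant, some network with at most $H_r(z)$ nodes and $|v_j|\le1$ for $j\ge 1$ has $zF\ge r/2$ everywhere.*

*Proof.* For (a), replace the steps by sufficiently steep sigmoids. Then $r$ faults change $F$ by at most $r$.

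For (b), take a minimal tolerant network and freeze the $r$ nodes with the largest $|v_j|$ at activity $1/2$. Since $z$ is not constant, some other node has nonzero weight. Rescale so that the largest remaining $|v_j|$ is one. Faults in the frozen nodes can shift the field by $r/2$ in either direction, and neither shift changes a sign. ∎

A real function $G$ on an $n$-cube has a Walsh expansion $\sum_I\hat G(I)\chi_I$, where $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$.

**Lemma 2.** *If $G$ has at most $k$ nonzero Walsh coefficients and $\lambda>0$, then $G$ is the field of at most $n(k+2\|G\|/\lambda)$ step nodes with output weights in $[-\lambda,\lambda]$.*

*Proof.* We have $\chi_I=1+2\sum_{j=1}^{|I|}(-1)^j\,\mathbf 1[\sum_{i\in I}x_i\ge j]$. Split each step in $\hat G(I)\chi_I$ into $\lceil 2|\hat G(I)|/\lambda\rceil$ equal parts. By Cauchy–Schwarz and Parseval, $\sum_I|\hat G(I)|\le\|G\|$. ∎

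## 3. Pattern complexity

The complexity index $K$ of [1] is the average number of neighbors of an input that have the opposite output. The regular patterns of [1] are the parities on $K$ of the $N$ bits. We allow a larger class: a *template* is any pattern $z_0$ with at most $M/N^4$ nonzero Walsh coefficients.

A *complex pattern with impurity fraction $d$* is obtained from a given template by reversing each output independently with probability $d$. A constant template gives the *random patterns*, whose expected index is $K=2d(1-d)N$.

**Theorem 1.** *Fix $0<d\le1/2$ and $0<\rho<1/2$. Let $z$ be a complex pattern with impurity fraction $d$, and let $r=r(N)$ be an integer with $1\le r\le M^\rho$. With high probability,*
$$
H_r(z)=(1+o(1))\,\frac{M\,h(d)}{N\,(N-2\log r)} . \tag{1}
$$

**Theorem 2.** *Fix $0<d\le1/2$ and $0<\gamma\le1$. Let $z$ be a complex pattern with impurity fraction $d$, and let $\eta=\eta(N)$ satisfy $M^{-1}\le\eta\le M^{-\gamma}$. With high probability,*
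$$
H^\eta(z)=(1+o(1))\,\frac{M\,h(d)}{N\log(1/\eta)} . \tag{2}
$$

**Theorem 3.** *(a) For each $0<\rho<1/2$ there is a constant $C_\rho$ such that, for large $N$, every pattern satisfies $H_r(z)\le C_\rho M/N^2$ for all $r\le M^\rho$.*

*(b) For $r\ge1$, every pattern satisfies $H_r(z)\le N(M+4r\sqrt M)$. With high probability, a uniformly random pattern satisfies $H_r(z)\ge r\sqrt M/(8N)$.*

Part (b) shows that (a) is false for $\rho>1/2$. Beyond $r=\sqrt M$, the worst-case size is $r\sqrt M$ up to factors of order $N$.

## 4. Minimal network for regular and random patterns

### 4.1 Regular patterns

For regular patterns, the size grows linearly in $r$. The parity on $K\ge1$ bits satisfies
$$
r\sqrt K\le H_r\le(2r+1)K . \tag{3}
$$
For the upper bound, write $(r+\frac12)\chi_I$ as a constant plus $(2r+1)K$ steps of height $\pm1$.

For the lower bound, fix the other bits and take the field of Lemma 1(b). It changes by at least $r$ along each edge, so its mean absolute changes in the $K$ directions sum to at least $rK$. An activity $y$ is monotone in each coordinate. Its corresponding sum is therefore $2\sum_i|\hat y(\{i\})|$, which is at most $\sqrt K$ because $y$ has variance at most $1/4$. This proves (3).

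### 4.2 Random patterns

We now prove the lower bounds. They use only the randomness of the impurities, so they apply to every template. We need two counting results.

First, Haussler [8] showed that a class of $[0,1]$-valued functions of pseudo-dimension $D$ has at most $e(D+1)(2e/\delta)^D$ members that are pairwise $\delta$-separated in $L^1$ of a probability measure. The possible activities of one node have pseudo-dimension at most $N+1$. Hence they have a $\delta$-net for the distance $\langle|y-y'|\rangle$ of size at most
$$
e(N+2)(2e/\delta)^{N+1}. \tag{4}
$$

Second, $M$ real polynomials of degree at most $D$ in $V\le M$ variables have at most $(8eDM/V)^V$ sign vectors, zeros included [13, 14]. Let $G$ be a fixed function, and let $F$ range over the fields of $k$ logistic nodes. After clearing positive denominators, each value $G(x)+F(x)$ is a polynomial in the $V=k(N+2)+1$ variables $e^{-w_{ji}},e^{w_{j0}},v_j,v_0$, of degree at most $V$. For $V\le M$, the number of sign vectors of $G+F$ is therefore at most
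$$
(8eM)^{k(N+2)+1}. \tag{5}
$$

A large margin reduces this count, because most nodes then need only a coarse description.

**Lemma 3.** *Let $1\le r\le\sqrt M$ be real, and let $H\le M$. Consider networks with at most $H$ nodes, of which at most $M/N^3$ have $|v_j|>1$. The number of patterns that satisfy $zF\ge r/2$ everywhere for some such network is at most*
$$
2^{HN(N-2\log r+O(\log N))+o(M)} .
$$

*Proof.* Write $F=F_1+F_2$, where $F_2$ contains the bias and the nodes with $|v_j|>1$. Fix a coarse net of radius $\delta=r^2/(MN^3)$ and a fine net of radius $M^{-3}$. For each node of $F_1$, let $a_j$ and $b_j$ approximate $y_j$ in the coarse and fine net, respectively. Round $v_j$ toward zero to a multiple $\tilde v_j$ of $M^{-2}$. Define
$$
\tilde F_1=\sum_j\tilde v_j\big(a_j+N\zeta_j(b_j-a_j)\big),
$$
where the $\zeta_j\in\{0,1\}$ are independent with mean $1/N$.

The function $\mathbb E\tilde F_1$ is within $2/M$ of $F_1$ everywhere. The variance of $\tilde F_1$, averaged over the cube, is at most $2NH\delta\le2r^2/N^2$. By Markov's inequality, some outcome has
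$$
\sum_j\zeta_j\le 3H/N,\qquad \big\langle(\tilde F_1-\mathbb E\tilde F_1)^2\big\rangle\le6r^2/N^2 .
$$
For this outcome, the sign of $\tilde F_1+F_2$ equals $z$ outside $O(M/N^2)$ inputs.

By (4), each triple $(a_j,\tilde v_j,\zeta_j)$ is described by $N(N-2\log r+O(\log N))$ bits. The at most $3H/N$ functions $b_j$ that are used take $O(N^2)$ bits each. Given $\tilde F_1$, the signs of $\tilde F_1+F_2$ take $O(M/N)$ bits by (5). The exceptional inputs and their outputs take $o(M)$ bits. ∎

**Lower bound in Theorem 1.** With high probability, $z$ takes a value of probability $2^{-Mh(d)+o(M)}$. Thus, for fixed $\varepsilon>0$, any collection of $2^{(1-\varepsilon)Mh(d)}$ patterns has probability $o(1)$. Lemmas 1(b) and 3 now give the bound. ∎

**Lower bound in Theorem 2.** A damaged network is itself a network with at most $H$ nodes. Hence (5) gives $H^\eta(z)\ge(1-o(1))Mh(d)/N^2$ with high probability. This suffices when $\eta<N^4/M$.

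Otherwise put $k=\lfloor M/N^3\rfloor$, so that $\eta k\to\infty$. By the bound just proved, we may assume that a minimal network has more than $k$ nodes, all with nonzero output weights. Rescale so that the $k$th largest $|v_j|$ is one.

With high probability, at least $\eta k/2$ of the $k$ heaviest nodes fail. Thus there is a set $J$ of failed nodes with this property for which the conditional probability of storage is at least $1/2$. Given $J$, the field is $F_J+\xi$. Here $F_J$ has the failed nodes frozen at $1/2$, and $\xi=\frac12\sum_{j\in J}\pm v_j$ has independent fair signs.

The values of $\xi$ for which $z$ is stored form an interval. By the Littlewood–Offord inequality of Erdős [15], an interval of length $l$ contains $\xi$ with probability $O((l+1)/\sqrt{\eta k})$. The storage interval therefore contains an interval of length $r=c\sqrt{\eta k}$, for an absolute constant $c\in(0,1]$. Adding its midpoint to $F_J$ gives margin $r/2$. Lemma 3 applies, with $N-2\log r=\log(1/\eta)+O(\log N)$. ∎

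**Proof of Theorem 3(b).** For the upper bound, apply Lemma 2 to $G=2rz$ with $\lambda=1$.

The cube has at most $2^{N^2+1}$ distinct step functions. By Hoeffding's inequality, with high probability all of them satisfy $|\langle zy\rangle|\le2N/\sqrt M$. So does every logistic activity, since it is an average of step functions. The field of Lemma 1(b) changes sign, so $|v_0|\le H$. It follows that $r/2\le\langle zF\rangle\le4HN/\sqrt M$. ∎

### 4.3 Removing arbitrary impurities

Fix $0<\rho<1/2$ and put $\lambda=M^{-\rho}$. Call a step node *light* if its output weight lies in $[-\lambda,\lambda]$. We show that a nearly correct field can be completed with few light nodes. In this subsection, positive constants $c,C$ depend only on $\rho$, and $N$ is large in terms of $\rho$.

A *section* is the zero set of an affine function on a cube. Its indicator is a difference of two step nodes. A product of sections is a section: add a large multiple of one affine function to the other.

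Johnston [4, Theorem 6] proved that if $n\ge145$ and $1\le l\le n/128$, then every subset of the $n$-cube of density at least $2^{-l}$ contains a section of size at least $n^2/(1000\,l)$. Consequently, for large $n$,
$$
\text{a set of density }\mu>0\text{ contains a section of size at least }c\,n^2\mu^{1/4}. \tag{6}
$$
For $\mu<n^{-8}$, a single point suffices in (6).

These sections may be small, and would then need heavy output weights. We enlarge them by taking products with random hyperplanes.

**Lemma 4.** *Let $0<\nu\le1$. Let $f\not\equiv0$ and $\omega$ be real functions on the $N$-cube, with $0\le\omega\le2$ and $\langle\omega\rangle\le9\nu$. There are a section $P$ and a number $a$ such that*
$$
\sum_{x\in P}\big(af(x)-a^2\omega(x)\big)\ge cN^2\nu^{-1/2}\langle f^2\rangle,
\qquad a^2\le \lambda^2\nu^{-3/2}\langle f^2\rangle/N .
$$

*Proof.* Write $x=(u,s)$, where $s\in\{0,1\}^\ell$ and $\ell=\lceil(\rho+\frac12)N\rceil$. Choose independent uniform integers $w_1,\dots,w_\ell\in[-2\ell,2\ell]$ and $w_0\in[-2\ell^2,2\ell^2]$, and let $S=\{s:w\cdot s=w_0\}$. Each $s$ lies in $S$ with probability $\delta=1/(4\ell^2+1)$. The mean size $L=\delta2^\ell$ is at least $N^3/\lambda^2$.

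Let $\varphi$ be the characteristic function of $w_1$. For $s,s'$ at Hamming distance $D$,
$$
\Pr(s,s'\in S)=\frac{\delta}{2\pi}\int_{-\pi}^{\pi}\varphi(\theta)^{D}\,d\theta .
$$
The matrix with entries $\varphi^D$ is the $\ell$th tensor power of $\left(\begin{smallmatrix}1&\varphi\\ \varphi&1\end{smallmatrix}\right)$. Its least eigenvalue is $(1-|\varphi|)^\ell\ge0$. For $|\theta|\ge\pi/2$ we have $|\varphi|\le\sqrt2/(4\ell+1)$, and this eigenvalue is at least $1/2$. Hence the matrix of the probabilities $\Pr(s,s'\in S)$ has least eigenvalue at least $\delta/4$.

Define
$$
f_S(u)=\sum_{s\in S}f(u,s),\qquad \omega_S(u)=\sum_{s\in S}\omega(u,s)+\nu(|S|+L).
$$
Then $\mathbb E\langle f_S^2\rangle\ge L\langle f^2\rangle/4$ and $\mathbb E\langle\omega_S\rangle\le11\nu L$. Fix an $S$ with
$$
\langle f_S^2\rangle/\langle\omega_S\rangle\ge\langle f^2\rangle/(44\nu). \tag{7}
$$
Normalize by $\tilde f=f_S/\langle f_S^2\rangle^{1/2}$ and $\tilde\omega=\omega_S/\langle\omega_S\rangle$. Note that $\tilde\omega\le3/\nu$.

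The points with $\tilde f^2\ge\max(1,\tilde\omega)/4$ contribute at least $1/2$ to $\langle\tilde f^2\rangle$. Classify them by the sign of $\tilde f$ and by the integer $i\ge0$ with $2^{i-2}\le\tilde f^2<2^{i-1}$. Some class contributes at least $2^{-i}/8$, and so has density at least $2^{-2i-2}$. By (6), it contains a section $P_0$ of size at least $cN^22^{-i/2}$.

On $P_0$ we have $\tilde\omega\le\min(2^{i+1},3/\nu)\le(6\cdot2^i/\nu)^{1/2}$. Thus
$$
\Big(\sum_{P_0}\tilde f\Big)^2\Big/\sum_{P_0}\tilde\omega\ \ge\ cN^2\sqrt\nu .
$$
Put $\Omega=\sum_{P_0}\omega_S$. By (7), $(\sum_{P_0}f_S)^2\ge4\Gamma\Omega$, where $\Gamma=cN^2\nu^{-1/2}\langle f^2\rangle$ with a smaller constant $c\le1$.

Take $P=P_0\times S$ and $a=\pm\sqrt{\Gamma/\Omega}$, with the sign of $f_S$ on $P_0$. The two assertions follow from $\Omega\ge\sum_P\omega$ and $\Omega\ge\nu L$. ∎

**Lemma 5.** *Let $z$ be any pattern, and let $F$ be any real function with $\langle(1-zF)_+^2\rangle\le\varepsilon$, where $0<\varepsilon\le10^{-6}$. Adding at most $C\varepsilon^{1/8}M/N^2$ light nodes to $F$ gives $zF\ge1/2$ everywhere.*

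*Proof.* We describe a round that halves the squared deficit while slightly lowering the target margin. Suppose that the target is $\mu$, and that $b=\mu-zF$ satisfies $\langle b_+^2\rangle\le\varepsilon$. Put
$$
\nu=\varepsilon^{1/4},\qquad \phi(b)=\nu b_+^2+(b-\nu)_+^2 .
$$
Initially $\langle\phi(b)\rangle\le2\varepsilon$, and every step will decrease this average.

As long as $\langle(b-\nu)_+^2\rangle>\varepsilon/2$, apply Lemma 4 with
$$
f=z\,\phi'(b),\qquad\omega=\nu+\mathbf 1[b>\nu/2].
$$
Its hypotheses hold, because $\langle\omega\rangle\le\nu+8\varepsilon/\nu^3=9\nu$. Also $2\varepsilon\le\langle f^2\rangle\le16\varepsilon$, so $|a|\le\lambda\nu/2$.

Add $a\mathbf 1_P$ to $F$, using two light nodes. Since $|a|\le\nu/2$, Taylor's theorem gives $\phi(b-az)\le\phi(b)-af+a^2\omega$. Thus $\sum_x\phi(b)$ falls by at least $cN^2\varepsilon/\sqrt\nu$. The round ends after at most $C\sqrt\nu\,M/N^2$ steps, with $\langle(\mu-\nu-zF)_+^2\rangle\le\varepsilon/2$.

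Start from $\mu=1$ and repeat with $\varepsilon,\varepsilon/2,\varepsilon/4,\dots$. The numbers of nodes sum to at most $C\varepsilon^{1/8}M/N^2$. The target falls by at most $\varepsilon^{1/4}/(1-2^{-1/4})<1/4$ in total. Once the mean squared deficit is below $1/(16M)$, every deficit is below $1/4$. ∎

**Proof of Theorem 3(a).** Start with $F=0$. Repeatedly apply Lemma 4 with $f=2z(1-zF)_+$ and $\omega=\nu=1$. Each step adds two light nodes. It lowers $\sum_x(1-zF)_+^2$ by at least $cN^2$ as long as the average exceeds $10^{-6}$.

After $O(M/N^2)$ steps, Lemma 5 applies. Multiplying the final field by $M^\rho$ gives output weights in $[-1,1]$ and margin $M^\rho/2$. Use this construction with a slightly larger $\rho$ and apply Lemma 1(a). ∎

## 5. Minimal network for complex patterns

The upper bounds in Theorems 1 and 2 follow from the next statement.

**Proposition 6.** *Fix $0<d\le1/2$ and $0<\rho<1/2$, and let $z$ be a complex pattern with impurity fraction $d$. With high probability, some network of at most*
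$$
\Big(\frac{h(d)}{1-2\rho}+o(1)\Big)\frac{M}{N^2}
$$
*light nodes has $zF\ge1/2$ everywhere.*

We generate the network first, one random node at a time, and then draw a pattern that nearly agrees with its field. Each node is given slightly less influence on the pattern than would allow it to be identified. We show that the resulting pattern is close in distribution to $z$. Lemma 5 then repairs the difference.

### 5.1 One node for each hyperplane

Isolating a section normally takes two nodes. The following arrangement needs asymptotically only one.

Choose $\ell$ so that $\ell+1$ is a power of two in $[\sqrt N,2\sqrt N)$, and put $n=N-\ell$. Write $x=(u,s)$, with $s\in\{0,1\}^\ell$ and with $u$ recoded as an element of $U=\{-1,1\}^n$. The Hamming code partitions $\{0,1\}^\ell$ into balls of radius one. A *block* $X$ is the product of $U$ with one such ball. Thus $|X|=(\ell+1)|U|=M^{1-o(1)}$.

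Fix a ball with center $s^0$, and identify the neighbors of $s^0$ with the indices $1,\dots,\ell$. Let $A$ be a set of neighbors. For integers $w_0,\dots,w_n$, put
$$
W(u)=w_0+\sum_{i=1}^nw_iu_i,\qquad S=\{u:W(u)=0\}.
$$
A *patch* of amplitude $a$ is a function $g^0=\pm a\,\mathbf 1_{S\times(A\cup\{s^0\})}$.

The function $V(s)=3-2\sum_{i\in A}|s_i-s^0_i|-4\sum_{i\notin A}|s_i-s_i^0|$ is affine on the cube. It is positive exactly on $A\cup\{s^0\}$, and $|V|\le4\ell$. Hence, on the whole $N$-cube,
$$
\mathbf 1[5\ell\,W(u)+V(s)>0]=\mathbf 1[W(u)>0]+\mathbf 1_{S\times(A\cup\{s^0\})}(u,s). \tag{8}
$$
So one node produces a patch plus a function of $u$ alone. Since $|U|=2^{-\ell}M$, all the unwanted functions can later be canceled together at negligible cost.

### 5.2 Random patches

Fix $\rho_1\in(\rho,1/2)$, and keep $\lambda=M^{-\rho}$. Put $q=\lceil M^{1-2\rho_1}\rceil$ and $k=\lfloor n-\sqrt n\rfloor$, and define
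$$
B=k\ln\frac{q}{2N^8}-\ln3=(1-2\rho_1+o(1))\,N^2\ln2 . \tag{9}
$$
The weights $w_i$ will have size about $q$, and $B$ measures the information in one node in natural units.

The next lemma says that, after a small correction, random patches are nearly isotropic and very rarely overlap.

**Lemma 7.** *Fix $C\ge1$. Let $X$ be a block, let $\kappa:X\to[0,C]$, and let $B/C\le|X|\Delta\le CB$. There are a random patch $g^0$ of amplitude at most $\lambda$ and a random function $g$ on $X$ with the following properties. They carry a common fair sign, independent of their other random choices. All estimates are uniform in $\kappa$ and $\Delta$.*

*(i) For every outcome, $\max_x|g(x)|\le\lambda$ and $\|g-g^0\|^2=o(B)$. Moreover,*
$$
\|g\|^2=(1+o(1))|X|\Delta,\qquad\sum_x\kappa(x) g(x)^2=(\langle\kappa\rangle+o(1))|X|\Delta .
$$

*(ii) The matrix $\Sigma=\mathbb E\,gg^{\mathsf T}$ has largest eigenvalue at most $(1+o(1))\Delta$, and*
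$$
\sum_x(\Sigma_{xx}-\Delta)^2+\sum_{x\ne x'}\Sigma_{xx'}^2=o(|X|\Delta^2). \tag{10}
$$

*(iii) For an independent copy $g'$, we have $\Pr\big(\sum_x|g(x)g'(x)|>1/N\big)\le e^{-B}$.*

*Proof.* Let the variables $w_i+q^2$, $0\le i\le n$, be independent and binomial with parameters $2q^2$ and $1/2$. The characteristic function of $w_i$ is $\varphi(\theta)=\cos^{2q^2}(\theta/2)$. A sum of $j\ge1$ of the $w_i$ vanishes with probability
$$
p_j=\frac{1+o(1)}{q\sqrt{\pi j}} .
$$
Put $p=p_{n+1}$ and $L=2p|U|=M^{2\rho_1+o(1)}$. Include each neighbor in $A$ independently with probability $\alpha=\ell^{-1/2}$. Choose the amplitude by
$$
a^2=|X|\Delta/(L\sqrt\ell).
$$
Then $a=M^{-\rho_1+o(1)}\le\lambda$.

**Step 1: size of the patch.** The sum $\sum_{i=0}^n w_i$ is even with probability $1/2$, and $S$ is empty otherwise. Given that the sum is even, each $u$ lies in $S$ with probability $2p$. Two points at distance $D\ge1$ both lie in $S$ with conditional probability $2p_Dp_{n+1-D}$. This is $(1+o(1))4p^2$ when $|D-n/2|\le n^{2/3}$, and it is always $O(\sqrt n\,p^2)$. The other distances account for a fraction $O(e^{-n^{1/3}})$ of the pairs.

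By Chebyshev's inequality, any given $f:U\to[0,2C]$ therefore satisfies
$$
\sum_{u\in S}f(u)=(\langle f\rangle+o(1))L \tag{11}
$$
with conditional probability $1-o(1)$, uniformly in $f$.

Chebyshev's inequality also shows that, with high probability, $|A|=(1+o(1))\sqrt\ell$ and the function $f(u)=\ell^{-1/2}\sum_{s\in A}\kappa(u,s)$ has average $\langle\kappa\rangle+o(1)$. Apply (11) to this $f$ and to $f=1$. With probability $1/2-o(1)$, we obtain $|S|=(1+o(1))L$ and the two displayed estimates of (i) for $g^0$.

**Step 2: removing correlations.** Put $\theta_0=N/q$. Let $\Theta$ be the set of $\theta\in[-\pi,\pi]$ at distance at least $\theta_0$ from $\pi\mathbb Z$, and define
$$
\iota(u)=\frac1{2\pi}\int_\Theta e^{i\theta W(u)}\,d\theta .
$$
This function is real, with $|\iota|\le1$ and $|\iota-\mathbf 1_S|\le\theta_0$. Note that $\theta_0$ is exponentially small and that $\theta_0|U|=O(N^{3/2}L)$.

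For $u,u'$ at distance $D\ge1$,
$$
\mathbb E\,\iota(u)\iota(u')=\frac1{4\pi^2}\iint_{\Theta^2}\varphi(\theta+\theta')^{n+1-D}\varphi(\theta-\theta')^D\,d\theta\,d\theta' .
$$
At least one of $\theta\pm\theta'$ has distance at least $\theta_0$ from $2\pi\mathbb Z$, and both exponents are positive. The integrand is therefore at most $\varphi(\theta_0)\le e^{-N^2/4}$. The diagonal entries are at most $p+\theta_0^2$. Hence
$$
\mathbb E\,\iota\iota^{\mathsf T}\preceq(1+o(1))\,p\,I . \tag{12}
$$

Let $b=\mathbf 1_A-\alpha$ on the neighbors, and let $b(s^0)=0$. Define $g(u,s)=\pm a\,\iota(u)b(s)$, with the sign of $g^0$. We have $\|b-\mathbf 1_{A\cup\{s^0\}}\|^2=2$. On the event of Step 1, it follows that
$$
\|g-g^0\|^2\le2a^2\big(\theta_0^2|U|\ell+2|S|\big)=O(B/\sqrt\ell).
$$
Thus (i) holds on that event.

**Step 3: conditioning.** Let $\iota_{\rm low}$ be the orthogonal projection of $\iota$ onto the polynomials of degree at most $80$ on $U$. By (12) and Markov's inequality, $\|\iota_{\rm low}\|^2\le pn^{81}$ with high probability. Condition on this event and on the event of Step 1. Their intersection has probability $1/2-o(1)$ and does not involve the sign. This defines the law of $(g^0,g)$.

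Before conditioning, $b$ is independent of $\iota$ and $\mathbb E\,bb^{\mathsf T}\preceq\alpha I$. Consequently,
$$
\Sigma\preceq(2+o(1))\,a^2p\alpha\,I=(1+o(1))\Delta I .
$$
By (i), $\operatorname{tr}\Sigma=(1+o(1))|X|\Delta$. Expanding $\operatorname{tr}(\Sigma-\Delta I)^2$ gives (10), and proves (ii).

**Step 4: subspaces contain little of $S$.** Let $E\subset\mathbb R^n$ be a linear subspace of codimension $j\ge\sqrt n$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. The polynomial $R(u)=1-\|\Pi u\|^2/j$ equals one on $E$. On $U$ it equals $-j^{-1}\sum_{i\ne i'}\Pi_{ii'}u_iu_{i'}$, so $\langle R^2\rangle\le2/j$.

Bonami's inequality [16, Theorem 9.21] states that a quadratic polynomial on $U$ satisfies $\langle|R|^t\rangle^{1/t}\le(t-1)\langle R^2\rangle^{1/2}$ for $t\ge2$. Thus $\langle R^{40}\rangle=O(n^{-10})$ and $\langle R^{80}\rangle=O(1)$. For large $N$, simultaneously for all such $E$,
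$$
\begin{aligned}
|S\cap E|\le\sum_{u\in S}R(u)^{40}
&\le\theta_0|U|\langle R^{40}\rangle+\|\iota_{\rm low}\|\,\|R^{40}\|\\
&=O(N^{-17/2}L)+O(n^{41}\sqrt L)\le N^{-8}L .
\end{aligned}\tag{13}
$$

**Step 5: overlaps.** Fix $S$, and let $S'$ be an independent copy. Suppose that $|S\cap S'|\ge2N^{-8}L$. Choosing points successively and using (13), we find at least $(N^{-8}L)^k$ ordered, linearly independent $k$-tuples in $S\cap S'$.

The requirement that a given independent $k$-tuple lie in $S'$ determines $k$ of the weights from the others. Its probability is at most $p_1^k\le q^{-k}$ before conditioning, and at most $3q^{-k}$ afterward. There are at most $(2L)^k$ tuples in $S$. Markov's inequality gives
$$
\Pr\big(|S\cap S'|\ge2N^{-8}L\big)\le3(2N^8/q)^k=e^{-B}.
$$
Outside this event,
$$
\sum_x|g(x)g'(x)|\le a^2\ell\big(|S\cap S'|+4\theta_0L+\theta_0^2|U|\big)=O(B\sqrt\ell\,N^{-8})\le1/N .
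$$
This proves (iii). ∎

### 5.3 Adding one node

For $m:X\to(-1,1)$, let $P_m$ be the law of independent signs on $X$ with means $m(x)$. For two laws on $\{-1,1\}^X$, let $\operatorname{dist}$ denote the least expected Hamming distance over all couplings. This is a metric, and it is jointly convex.

**Lemma 8.** *Fix $0<\varepsilon<1/2$. Let $m,\beta$ be functions on $X$ with $|m|\le1-\varepsilon^2/4$ and $|\beta|\le1$. Take $g$ from Lemma 7 with*
$$
\kappa=\frac{\beta^2}{1-m^2},\qquad\Delta=\frac{2(1-\varepsilon)B}{|X|(\langle\kappa\rangle+\varepsilon^2)} . \tag{14}
$$
*Then $\operatorname{dist}(P_m,\ \mathbb E_gP_{m+\beta g})=o(B)$, uniformly in $m$ and $\beta$.*

*Proof.* Constants may depend on $\varepsilon$. Write $\mathbb E_m$ for expectation under $P_m$. The density of $P_{m+\beta g}$ with respect to $P_m$ is
$$
\Lambda_g(z)=\prod_{x\in X}\Big(1+\frac{\beta g\,(z-m)}{1-m^2}\Big),
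$$
where each factor is evaluated at $x$. By independence,
$$
\mathbb E_m\Lambda_g\Lambda_{g'}=\prod_x(1+\kappa gg'). \tag{15}
$$

Under $P_{m+\beta g}$, the variable $\ln\Lambda_g$ is a sum of independent terms with ranges $O(|g(x)|)$. Its mean is $(\frac12+O(\lambda))\sum_x\kappa g^2$. By Lemma 7(i) and (14), this is at most $(1-\varepsilon)B$ for large $N$. Since $\|g\|^2=O(B)$, Hoeffding's inequality shows that $\ln\Lambda_g>(1-\varepsilon/2)B$ has probability $e^{-\Omega(B)}$.

Define the truncated densities
$$
\Lambda_g^*=\Lambda_g\mathbf 1[\Lambda_g\le e^{(1-\varepsilon/2)B}],\qquad\Lambda^*=\mathbb E_g\Lambda^*_g .
$$
Then $\mathbb E_m\Lambda^*\ge1-e^{-\Omega(B)}$. Because $B$ has order $N^2$, errors of size $e^{-\Omega(B)}$ are smaller than any power of $1/M$.

We next bound $\mathbb E_m(\Lambda^*)^2=\mathbb E_{g,g'}\mathbb E_m\Lambda_g^*\Lambda_{g'}^*$. By Lemma 7(iii), the pairs with $\sum|gg'|>1/N$ contribute at most $e^{-B}e^{(1-\varepsilon/2)B}$.

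For the other pairs, drop the truncation and use (15). Put $A_1=\sum_x\kappa gg'$ and $A_2=\sum_x(\kappa gg')^2$. Both are $O(1/N)$ for these pairs, and the logarithm of (15) is $A_1-A_2/2+O(\lambda^2A_2)$. Hence (15) equals
$$
1+A_1+\tfrac12(A_1^2-A_2)+O\big((A_1^2+A_2)/N\big).
$$
For all pairs, $|A_1|$ and $A_2$ are $O(B)$. We may therefore average this expression over all pairs, at a cost $O(B^2e^{-B})$. The fair sign gives $\mathbb EA_1=0$, and (10) gives
$$
\mathbb EA_2=\sum_x\kappa(x)^2\Sigma_{xx}^2=O(|X|\Delta^2),\qquad
\mathbb E(A_1^2-A_2)=\sum_{x\ne x'}\kappa(x)\kappa(x')\Sigma_{xx'}^2=o(|X|\Delta^2).
$$
Since $|X|\Delta=O(B)$, we conclude that $\operatorname{Var}_m\Lambda^*=o(B^2/|X|)$.

Let $f$ be 1-Lipschitz for Hamming distance, with $\mathbb E_mf=0$. Then $|f|\le|X|$, and the Efron–Stein inequality gives $\operatorname{Var}_mf\le|X|$. Thus
$$
\big|\mathbb E_m[f\,\mathbb E_g\Lambda_g]\big|\le\sqrt{|X|\operatorname{Var}_m\Lambda^*}+|X|e^{-\Omega(B)}=o(B).
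$$
By Kantorovich duality, the supremum of the left side over $f$ is the required distance. ∎

### 5.4 Building the network

We now prove Proposition 6. Fix a small $\varepsilon>0$, and put $T=1/\varepsilon$ and $\psi(y)=(1-\varepsilon^2)\tanh y$. For a standard normal variable $Z$, define
$$
\Psi(y,t)=\mathbb E\,\psi\big(y+\sqrt{T-t}\,Z\big),\qquad0\le t\le T .
$$
This function is odd in $y$ and satisfies $\partial_t\Psi=-\Psi''/2$, where primes denote derivatives in $y$. Its first four $y$-derivatives are bounded, and $|\Psi'|\le1$.

Choose $\tau\ge0$ with $\Psi(\tau,0)=1-2d$. For each fixed $c$, we have $\Psi(c\sqrt T,0)\to2\Pr(Z<c)-1$ as $\varepsilon\to0$. So for small $\varepsilon$ such a $\tau$ exists, and $\tau=O_d(\sqrt T)$.

Run the following process independently in each block $X$. Start with
$$
t_0=0,\qquad Y_0=\tau z_0,\qquad m_0=(1-2d)z_0=\Psi(Y_0,0).
$$
Then $P_{m_0}$ is the law of $z$ on $X$. At step $j$, put
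$$
\beta_j(x)=\Psi'(Y_j(x),t_j)\,\mathbf 1\big[|m_j(x)|\le1-\varepsilon^2/2\big],
$$
and define $\kappa_j,\Delta_j$ by (14). If $t_j+\Delta_j>T$, stop and set $J=j$. Otherwise draw $(g_j^0,g_j)$ from Lemma 7 and set
$$
t_{j+1}=t_j+\Delta_j,\qquad Y_{j+1}=Y_j+g_j,\qquad m_{j+1}=m_j+\beta_jg_j .
$$
For large $N$ we always have $|m_j|\le1-\varepsilon^2/4$. Each $\Delta_j$ has order $B/|X|$. Hence $J=O(|X|/B)$ for every outcome, and $t_J=T-o(1)$.

**The number of patches.** Consider the entropy of $P_{m_j}$ in natural units. It starts at $|X|h(d)\ln2$ and remains nonnegative. The entropy of one sign with mean $m$ has second derivative $-1/(1-m^2)$. Since $g_j$ has conditional mean zero, the conditional expected decrease at step $j$ is
$$
\tfrac12|X|\Delta_j\big(\langle\kappa_j\rangle+o(1)\big)=(1-\varepsilon)B-\tfrac12|X|\Delta_j\big(\varepsilon^2+o(1)\big).
$$
Summing, and using $\sum_j\Delta_j\le1/\varepsilon$, gives $(1-\varepsilon)B\,\mathbb EJ\le|X|(h(d)\ln2+\varepsilon)$.

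The blocks are independent and their number tends to infinity. By Chebyshev's inequality and (9), with high probability the total number of patches is at most
$$
\Big(\frac{h(d)+\varepsilon/\ln2}{(1-\varepsilon)(1-2\rho_1)}+o(1)\Big)\frac M{N^2}. \tag{16}
$$

**The law of the pattern.** Given the process, draw $z'$ from $P_{m_J}$. Set $m_j=m_J$ for $j>J$. By Lemma 8 and joint convexity, the laws $\mathbb EP_{m_j}$ and $\mathbb EP_{m_{j+1}}$ are at distance $o(B)$. There are $O(|X|/B)$ steps, so the law of $z'$ is at distance $o(|X|)$ from $P_{m_0}$.

Using an optimal coupling independently in each block, we may therefore construct $z$, with its correct law, on the same probability space so that
$$
\mathbb E\,\#\{x:z(x)\ne z'(x)\}=o(M). \tag{17}
$$

**The final field.** Let $\Sigma$ be the conditional covariance of $g_j$. At each $x$, Taylor's theorem and the equation for $\Psi$ give
$$
\begin{aligned}
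&\Psi(Y_{j+1},t_{j+1})-\Psi(Y_j,t_j)-\Psi'g_j\\
&\qquad=\tfrac12\Psi''\,(g_j^2-\Sigma_{xx})+\tfrac12\Psi''\,(\Sigma_{xx}-\Delta_j)+O(\lambda g_j^2+\lambda\Delta_j),
\end{aligned}\tag{18}
$$
with derivatives evaluated at $(Y_j,t_j)$. We sum over $j$ and average over $x$. The first terms on the right form a martingale of variance $O(\lambda^2T)$. The second terms have total absolute value $o(1)$, because (10) gives $\sum_x|\Sigma_{xx}-\Delta_j|=o(|X|\Delta_j)$. The last terms have total expectation $O(\lambda T)$.

Put $\tilde m_j=m_0+\sum_{i<j}\Psi'(Y_i,t_i)g_i$. By Doob's maximal inequality,
$$
\mathbb E\Big\langle\max_{j\le J}\big|\tilde m_j-\Psi(Y_j,t_j)\big|\Big\rangle=o(1).
$$
We have $|\Psi|\le1-\varepsilon^2$, and $m_j(x)=\tilde m_j(x)$ up to the first time that its absolute value exceeds $1-\varepsilon^2/2$. The expected fraction of inputs where this ever happens is thus $o(1)$. It follows that
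$$
\mathbb E\big\langle|m_J-\psi(Y_J)|\big\rangle=o(1). \tag{19}
$$

The expansion (18) remains valid along the same process if $\Psi$ is built from any smooth, compactly supported test function in place of $\psi$. Taking expectations shows that, for a uniformly chosen $x$, the variable $z_0(x)Y_J(x)$ converges in law to $\tau+\sqrt T Z$. Its fourth moment is bounded as $N\to\infty$, because $Y_j(x)$ is a martingale with increments at most one and total conditional variance at most $2T$.

These facts and (19) give
$$
\mathbb E\big\langle(1-z'Y_J)_+^2\big\rangle\longrightarrow\mathbb E\,Q(\tau+\sqrt TZ),
$$
where
$$
Q(y)=\frac{1+\psi(y)}2(1-y)_+^2+\frac{1-\psi(y)}2(1+y)_+^2 .
$$
The function $Q$ is even, and $Q(y)\le O(e^{-|y|})+\varepsilon^2(1+|y|)^2$. The limit is therefore $O(T^{-1/2})+O_d(\varepsilon^2T)=O_d(\sqrt\varepsilon)$.

Define the actual field by $F=\tau z_0+\sum g_j^0$, summing over all steps in all blocks. The differences $g_j-g_j^0$ are martingale differences. Lemma 7(i) thus gives $\mathbb E\|F-Y_J\|^2=o(|X|)$ in each block. By (17), the fourth-moment bound and Cauchy–Schwarz, replacing $z'$ by $z$ also changes the expected mean squared deficit by $o(1)$. For large $N$, we obtain
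$$
\mathbb E\big\langle(1-zF)_+^2\big\rangle\le C_d\sqrt\varepsilon . \tag{20}
$$

**The remaining nodes.** Realize each patch by one light node, using (8). The unwanted terms add up to a function $G(u)$. Their fair signs make them uncorrelated, and there are fewer than $M$ of them. Hence $\mathbb E\|G\|^2\le|U|M\lambda^2$, with the norm taken on $U$. By Lemma 2, the expected number of light nodes needed to cancel $G$ is at most
$$
n\big(|U|+2\sqrt{|U|M}\big)\le3NM2^{-\ell/2}=o(M/N^2).
$$
The same lemma realizes $\tau z_0$ with at most $N(M/N^4+2\tau M^{1/2+\rho})=o(M/N^2)$ light nodes.

By (20), the mean squared deficit is at most $\varepsilon^{1/4}$ with probability at least $1-C_d\varepsilon^{1/4}$. In that case Lemma 5 gives $zF\ge1/2$ everywhere with at most $C_\rho\varepsilon^{1/32}M/N^2$ further nodes.

Add these costs to (16). Since $\varepsilon$ and $\rho_1-\rho$ may be arbitrarily small, Proposition 6 follows. ∎

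### 5.5 Tolerance to faults

**Upper bound in Theorem 1.** It suffices to treat subsequences along which $(\log r)/N$ converges to some $\rho_0<1/2$. Apply Proposition 6 with any exponent $\rho'\in(\rho_0,1/2)$, and multiply the field by $M^{\rho'}$. The output weights then lie in $[-1,1]$, and the margin is $M^{\rho'}/2>r$. Apply Lemma 1(a) and let $\rho'$ decrease to $\rho_0$. ∎

**Upper bound in Theorem 2.** Take the network just constructed for $r=\lceil N^2\sqrt{\eta M}\rceil$, with steep sigmoids in place of the steps. Since $N-2\log r=\log(1/\eta)-O(\log N)$, it has the size claimed in (2).

Replace its bias by $(1-\eta)v_0+\frac\eta2\sum_{j\ge1}v_j$. At each input, the damaged field then has mean $(1-\eta)F(x)$. Its fluctuation is a sum of independent centered terms, each bounded by one, with total variance at most $\eta M$. By Bernstein's inequality, the fluctuation reaches $r/2$ in absolute value with probability $e^{-\Omega(N^2)}$. A union bound over the $M$ inputs shows that the whole pattern is retrieved with high probability. ∎

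## 6. Conclusion

For a template with a fixed fraction of independent impurities, and for fault levels in the ranges of Theorems 1 and 2, the minimal network size is a ratio of two amounts of information. The pattern contains $Mh(d)$ bits. A hidden node holds $N\log(M/r^2)$ bits if any $r$ nodes may fail, and $N\log(1/\eta)$ bits if nodes fail at random. The template does not enter the leading term, which supports the proposal of [1] that the size can be predicted from the distance to a regular pattern. Regular patterns themselves behave differently: by (3), their size grows in proportion to $r$ from the start.

Our results are asymptotic existence statements. They use input weights of exponential size, assume a reliable output node, and do not show that back-propagation finds the networks. We have not determined the leading constant for the worst pattern, the precise size near $r=\sqrt M$, or the size at a constant failure probability. The lower bounds also use faults of both polarities, and it remains open whether Eq. (1) holds when nodes can only fall silent.
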